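# How Much Control Frequency Is Needed? A Convex Design for Learned Sampled-Data Systems and a Converse for Energy-Bounded Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Römer, Brunke, Zhou and Schoellig gave sufficient conditions for stabilizing a linearized Gaussian process (GP) model under aperiodic sampling, and used them to compute a control frequency. We replace their conditions by a linear matrix inequality (LMI) without tuning parameters. It certifies a sampling interval at least $\pi/2$ times as long as theirs, and the ratio is unbounded even for scalar plants. Our main result is a converse for energy-bounded model errors, a class that contains the GP uncertainty and that both designs tolerate. Suppose that some causal controller with a zero-order hold, possibly nonlinear or adaptive, is robust to these errors when run periodically at frequency $f$. Then the LMI yields a static gain that is robust to the same errors under aperiodic sampling, at a frequency of at most $C(f+na)$. Here $C$ is a large universal constant, $n$ is the state dimension, and $a$ bounds a weighted norm of the uncertain state matrix. The order of the additive term cannot be reduced in general. A second bound, with a factor polynomial in the dimensions, depends on the model only through the nominal eigenvalues.

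## I. Introduction

A controller designed from a learned model has to tolerate both the model error and the time that passes between input updates. Römer et al. [1] studied how the two interact. They linearize a GP model, cover its confidence set by a norm-bounded uncertainty, and make the time-delay conditions of Fridman et al. [2] robust to it. Their main theorem gives an upper bound on the minimum control frequency (MCF). Since the conditions are only sufficient, a high computed frequency may be due to a lack of data or to the conditions themselves.

Sharper sufficient conditions are known. For a given gain, Mirkin [3] showed that a small-gain argument gains a factor $\pi/2$ over treating the hold as a general delay; see also [4], [5]. Berberich et al. [6] design robust gains from data by alternating between two convex problems. Briat [7] obtains convex synthesis conditions from clock-dependent Lyapunov functions. They are infinite-dimensional and treat uncertainty vertex by vertex; [8] gives an extension to output feedback. Oishi and Fujioka [9] give conditions that become exact for quadratic stability as a grid is refined. Recent robust designs include [10], [11]. Where these works prove necessity, it is relative to a class of Lyapunov certificates.

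Exact limits are available when the input may vary between samples. Mirkin [12] showed that with a designed hold, the attainable $H_\infty$ level is determined by the longest sampling interval; see [13] for a discrete-time counterpart. For a zero-order hold and an uncertain plant, we are not aware of a convex design whose frequency has been bounded, uniformly over plants, in terms of what an arbitrary controller needs.

This paper gives such a design. The contributions are:

- We derive an LMI for robust stabilization under aperiodic sampling (Theorem 1). Every gain that [1, Theorem 1] certifies up to $T_s$ is certified by it up to $\pi T_s/2$ (Theorem 2). The ratio of the best certified intervals is unbounded (Section V).
- We bound the frequency of this design in terms of the frequency needed by any causal zero-order-hold controller, at the same uncertainty level (Theorem 3). The comparison concerns energy-bounded model errors and uses a rank assumption that the GP model satisfies. For that model, the loss is a universal factor plus an open-loop term.
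- We show by an example that the open-loop term has the right order.

**Notation**: We write $|v|$ for the Euclidean norm and $|v|_S^2=v^*Sv$. The symbol $\|\cdot\|$ is the spectral norm for matrices and the $L_2$ norm for signals, and $\|q\|_S=\|S^{1/2}q\|$. A hat on a signal denotes its Fourier transform. The space $\mathbb W$ is the Sobolev space $H^1([0,\infty);\mathbb R^{n_z})$. A quadratic functional on $\mathbb W$ is *coercive* if it is at least $\epsilon(\|\xi\|^2+\|\dot\xi\|^2)$ for some $\epsilon>0$. Blocks determined by symmetry are marked $*$.

## II. Problem Statement

Let $x\in\mathbb R^n$ and $u\in\mathbb R^m$ be the deviations of the state and the input from an equilibrium. Put $z=(x,u)$ and $n_z=n+m$. For a confidence parameter $\beta\in(0,1)$, [1, Lemma 2] gives a box that contains the Jacobian of the plant with posterior probability at least $\beta^n$. The box has center $[\hat A\ \hat B]$ and entrywise half-widths $\bar C\in\mathbb R^{n\times n_z}$. Theorem 1 of [1] covers it by the set

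$$\mathcal U=\big\{[\hat A\ \hat B]+H\Delta[E\ F]:\ \|\Delta\|\le1\big\},\tag{1}$$

in which the box corresponds to diagonal $\Delta$. The matrices constructed in [1] satisfy $HH^T=n_zI$, and $[E\ F]^T[E\ F]$ is the diagonal matrix of the squared column norms of $\bar C$. We call this the *GP model*. It has $E^TF=0$ and, the posterior variances being positive, it satisfies the following assumption, which we make throughout.

**Assumption 1.** $H$ has full row rank and $[E\ F]$ has full column rank.

We write the uncertain system as

$$\dot x=\hat Ax+\hat Bu+Hw,\qquad y=Ex+Fu.\tag{2}$$

The input is constant between sampling instants $0=t_0<t_1<\cdots$, where $t_k\to\infty$. A *controller* is any deterministic rule that selects $u(t_k)$ from the history up to time $t_k$.

**Assumption 2.** The sampling instants satisfy $t_{k+1}-t_k\le T_s$ for all $k$.

A locally square integrable model error $w$ is *energy-bounded with budget* $d\ge0$ if, along the resulting trajectory,

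$$\int_0^t|w|^2\le d+\int_0^t|y|^2\qquad\text{for all }t\ge0.\tag{3}$$

With $d=0$, this includes $w=\Delta(t)y$ for $\|\Delta(t)\|\le1$, and so every plant in $\mathcal U$. It also includes unmodeled dynamics of $L_2$ gain at most one. We use a version of the absolute stabilizability of Savkin and Petersen [14].

**Definition 1.** A controller is *robustly stabilizing* for a sampling sequence if there is $c>0$ such that $\|y\|^2\le c(|x(0)|^2+d)$ for all $x(0)$, all $d\ge0$ and all $w$ satisfying (3).

By Assumption 1, this bounds the energy of both the state and the input.

**Definition 2.** The MCF $f_{\min}$ is the infimum of $1/T_s$ such that one controller is robustly stabilizing for all samplings satisfying Assumption 2. A period $T$ is *achievable* if some controller is robustly stabilizing for $t_k=kT$. The infimum of $1/T$ over achievable periods is denoted by $f_{\rm per}$.

Clearly $f_{\rm per}\le f_{\min}$. We look for a convex design whose frequency can be bounded above in terms of $f_{\rm per}$.

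## III. Background

We use the augmented matrices

$$\mathcal A=\begin{bmatrix}\hat A&\hat B\\0&0\end{bmatrix},\quad \mathcal H=\begin{bmatrix}H\\0\end{bmatrix},\quad \mathcal J=\begin{bmatrix}0\\I_m\end{bmatrix},\quad \mathcal E=[E\ F].\tag{4}$$

Between samples, $\dot z=\mathcal Az+\mathcal Hw$ and $y=\mathcal Ez$. Adjoint vectors are written $\xi=(p,q)\in\mathbb R^n\times\mathbb R^m$.

### A. The Time-Delay Conditions

Let $f_{\rm td}$ be the infimum of $1/T_s$ over the values for which the conditions of [1, Theorem 1] are feasible. We need only the following consequence of these conditions.

**Lemma 1** ([1], proof of Theorem 1). *Suppose that the conditions hold for $T_s$ and give the gain $K$. Then there are $Q_1\succ0$, $R\succ0$, $Q_2$, $Q_3$, $Z_1$, $Z_2$, $Z_3$ such that, for all $[A\ B]\in\mathcal U$,*

$$\begin{bmatrix}Q_2+Q_2^T+T_sZ_1&Q_3-Q_2^T+Q_1(A+BK)^T+T_sZ_2&T_sQ_2^T\\ *&-Q_3-Q_3^T+T_sZ_3&T_sQ_3^T\\ *&*&-T_sR\end{bmatrix}\prec0,\tag{5}$$

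$$\begin{bmatrix}Q_1R^{-1}Q_1&0&Q_1K^TB^T\\ *&Z_1&Z_2\\ *&*&Z_3\end{bmatrix}\succeq0.\tag{6}$$

### B. Quadratic Functionals and Two Classical Facts

Suppose that $\mathcal E$ is square and invertible. Each $\xi\in\mathbb W$ then determines an input $\zeta\in L_2$ of the adjoint system

$$\dot\xi=-\mathcal A^T\xi-\mathcal E^T\zeta.\tag{7}$$

This system is controllable, so the theory of indefinite linear-quadratic problems applies.

**Lemma 2** ([15]). *Let $\Sigma$ be symmetric and let $J(\xi)=\int_0^\infty(|\zeta|^2+\xi^T\Sigma\xi)\,dt$ be coercive. Then*

$$\mathcal AX+X\mathcal A^T+X\mathcal E^T\mathcal EX=\Sigma\tag{8}$$

*has a solution $X\succ0$ for which all eigenvalues of $N=\mathcal A^T+\mathcal E^T\mathcal EX$ have positive real part. Moreover,*

$$J(\xi)=|\xi(0)|_X^2+\|\zeta-\mathcal EX\xi\|^2.\tag{9}$$

We also use the Hardy–Littlewood inequality on $[0,\infty)$ [16, Theorem 259],

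$$\|\dot r\|^2\le2\|r\|\,\|\ddot r\|.\tag{10}$$

It extends to vector signals by the Cauchy–Schwarz inequality.

Finally, let $g$ be analytic for $\operatorname{Re}s>0$ and continuous up to the imaginary axis, except at finitely many points where it grows at most logarithmically. If $g(s)=c/s+O(|s|^{-2})$ with $c$ real, Cauchy's theorem gives

$$\int_{\mathbb R}\operatorname{Re}g(i\omega)\,d\omega=\pi c.\tag{11}$$

Consider two finite families $(\kappa_j)$ and $(\lambda_j)$ of equal size, each closed under conjugation. Reflecting them into the closed right half-plane and applying (11) to a sum of logarithms gives

$$\frac1{2\pi}\int_{\mathbb R}\log\prod_j\frac{|i\omega+\kappa_j|^2}{|i\omega+\lambda_j|^2}\,d\omega=\sum_j|\operatorname{Re}\kappa_j|-\sum_j|\operatorname{Re}\lambda_j|.\tag{12}$$

## IV. Methodology

We first present the design and compare it with [1]. We then derive an inequality that follows from the existence of any robustly stabilizing controller, and use it to bound the conservatism of the design.

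### A. Robust Sampled-Data Control by an LMI

The proof below combines a tangent-shaped clock, as in [5], with the inverse Lyapunov matrix of the augmented state, as in [7]. The clock enters only the input block, which allows us to eliminate it from the condition.

**Theorem 1.** *Let $h=2T_s/\pi$. Suppose that there are $\mathcal Q=\begin{bmatrix}Q&Y^T\\Y&U\end{bmatrix}\succ0$ in $\mathbb R^{n_z\times n_z}$ and $S\succ0$ in $\mathbb R^{m\times m}$ such that*

$$\begin{bmatrix}\Xi&\hat AY^T+\hat BU&QE^T+Y^TF^T+h\hat BSF^T\\ *&-h^{-1}S&YE^T+UF^T\\ *&*&-I+hFSF^T\end{bmatrix}\prec0,\tag{13}$$

*where $\Xi=\hat AQ+Q\hat A^T+\hat BY+Y^T\hat B^T+HH^T+h\hat BS\hat B^T$. Then $u(t_k)=Kx(t_k)$ with $K=YQ^{-1}$ is robustly stabilizing for all samplings satisfying Assumption 2. For $w=\Delta(t)y$ with $\|\Delta(t)\|\le1$, the closed loop is exponentially stable, uniformly in $\Delta$ and in the sampling.*

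*Proof.* For vectors $\xi=(p,q)$ and $\zeta$, put $\eta=\mathcal A^T\xi+\mathcal E^T\zeta$. The quadratic form of (13) at $(p,q,\zeta)$ is

$$\mathcal N(\xi,\zeta)+|H^Tp|^2-|\zeta|^2,\qquad \mathcal N=2\xi^T\mathcal Q\eta+h|\mathcal J^T\eta|_S^2-h^{-1}|q|_S^2.\tag{14}$$

Since (13) is strict, we may increase $h$ slightly and assume $T_s<\pi h/2$. For $\tau\in[0,T_s]$, define

$$\psi(\tau)=\tan(\tau/h),\qquad \mathcal Q_\tau=\mathcal Q+\psi(\tau)\mathcal JS\mathcal J^T.$$

We have $\dot\psi=(1+\psi^2)/h$ and $2\psi q^TS\mathcal J^T\eta\le h|\mathcal J^T\eta|_S^2+\psi^2h^{-1}|q|_S^2$. Hence there is $\epsilon>0$ such that, for all $\tau$, $\xi$ and $\zeta$,

$$2\xi^T\mathcal Q_\tau\eta-\dot\psi|q|_S^2+|H^Tp|^2-|\zeta|^2\le-\epsilon|\zeta|^2.\tag{15}$$

Let $V=z^T\mathcal Q_\tau^{-1}z$ with $\tau=t-t_k$, and take $\xi=\mathcal Q_\tau^{-1}z$ and $\zeta=y$. Between samples,

$$\dot V=2\xi^T\mathcal Az+2p^THw-\dot\psi|q|_S^2,\qquad \xi^T\mathcal Q_\tau\eta=\xi^T\mathcal Az+|y|^2.$$

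Using (15) and $2p^THw\le|H^Tp|^2+|w|^2$, we obtain

$$\dot V\le|w|^2-(1+\epsilon)|y|^2.\tag{16}$$

For every $\tau$, the minimum of $V$ over $u$ is $x^TQ^{-1}x$, attained at $u=Kx$. Thus $V$ does not increase at sampling instants. Integrating (16) and using (3) gives $\epsilon\|y\|^2\le x(0)^TQ^{-1}x(0)+d$.

If $|w|\le|y|$, then $\dot V\le-\epsilon|y|^2$. Both $V$ and $|y|^2$ are uniformly comparable to $|z|^2$, so the decay is exponential. ∎

Let $f_{\rm lmi}$ be the infimum of $1/T_s$ for which (13) is feasible. Then $f_{\min}\le f_{\rm lmi}$. The form (14) is nondecreasing in $h$, so $f_{\rm lmi}$ can be computed by bisection.

**Corollary 1.** *If a continuously differentiable plant has its Jacobian at the equilibrium in $\mathcal U$, then the gain of Theorem 1 makes the equilibrium locally exponentially stable under Assumption 2. In the setting of [1], this holds with posterior probability at least $\beta^n$.*

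*Proof.* The linearization error adds $o(|z|^2)$ to $\dot V$, uniformly in $\tau$. Small sublevel sets of $V$ are therefore invariant, and $V$ decays exponentially on them. ∎

**Remark 1.** The LMI has $n_z(n_z+1)/2+m(m+1)/2$ variables and needs no grid search. For the quadrotor dimensions $n=6$, $m=2$ of [1], this is 39 variables instead of 236.

### B. Comparison with the Time-Delay Conditions

The next lemma lets us verify (13) plant by plant.

**Lemma 3.** *Let $Q\succ0$, $S_0\succeq0$, $h>0$ and $\epsilon>0$. Suppose that, for all $[A\ B]\in\mathcal U$ and all $p,q$,*

$$2(p+K^Tq)^TQ(A+BK)^Tp+h|B^Tp|_{S_0}^2-h^{-1}|q|_{S_0}^2\le-\epsilon|p|^2.\tag{17}$$

*Then (13) has a solution for this $h$ whose gain is $K$.*

*Proof.* Take $Y=KQ$, $U=KQK^T$ and $S=S_0$. The left side of (17) equals $\mathcal N(\xi,\Delta^TH^Tp)$. As $\xi$ and $\Delta$ vary, these arguments fill the cone $|\zeta|\le|H^Tp|$.

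On this cone, $|\eta|$ is bounded by a multiple of $|p|$. Adding a small multiple of $I$ to $S$ therefore makes $\mathcal N$ negative at every nonzero point of the cone. By compactness, this persists when a sufficiently small multiple of $I$ is then added to $U$. Now $\mathcal Q\succ0$ and $S\succ0$.

By the S-lemma [17, Section 2.6.3], $\mathcal N+\lambda(|H^Tp|^2-|\zeta|^2)$ is negative definite for some $\lambda\ge0$. Since $\mathcal N(0,\zeta)\ge0$, we have $\lambda>0$. Dividing $\mathcal Q$ and $S$ by $\lambda$ gives (13) and leaves the gain unchanged. ∎

**Theorem 2.** *If [1, Theorem 1] certifies a gain $K$ for $T_s$, then Theorem 1 certifies $K$ for $\pi T_s/2$. In particular, $f_{\rm lmi}\le\frac2\pi f_{\rm td}$.*

*Proof.* Let $Z=\begin{bmatrix}Z_1&Z_2\\ *&Z_3\end{bmatrix}$. A Schur complement in (6) gives $|(r,p)|_Z^2\ge|K^TB'^Tp|_R^2$ for all $r,p\in\mathbb R^n$ and all $[A'\ B']\in\mathcal U$.

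Evaluate (5) at the vector $(r,p,(p-r)/T_s)$. All terms containing $Q_2$ or $Q_3$ cancel. Since $\mathcal U$ is compact, there is $\epsilon>0$ such that

$$2r^TQ_1(A+BK)^Tp+T_s|K^TB'^Tp|_R^2-T_s^{-1}|p-r|_R^2\le-\epsilon|p|^2\tag{18}$$

for any two plants $[A\ B]$ and $[A'\ B']$ in $\mathcal U$. Taking $B'=B$ and $r=p+K^Tq$ gives (17) with $Q=Q_1$, $S_0=KRK^T$ and $h=T_s$. Lemma 3 completes the proof. ∎

The factor $\pi/2$ is the one found in [3] for the analysis of a given gain. Theorem 2 also shows that the gains of [1] are robustly stabilizing in the sense of Definition 1.

### C. A Necessary Condition for Arbitrary Controllers

Replacing $\mathcal E$ by $(\mathcal E^T\mathcal E)^{1/2}$ changes neither $|y|$ nor, by (14), the feasibility of (13). For the rest of Section IV we therefore take $\mathcal E$ square and invertible. For $\xi=(p,q)\in\mathbb W$, with $\zeta$ given by (7), define

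$$L_S(\xi)=\|\zeta\|^2+\|q\|_S^2,\qquad J_S(\xi)=L_S(\xi)-\|H^Tp\|^2.\tag{19}$$

We express both the LMI and the achievability of a period through these functionals.

**Lemma 4.** *If $J_S(\xi)-h^2\|\dot q\|_S^2$ is coercive for some $S\succ0$, then (13) is feasible for this $h$.*

*Proof.* Subtract $\epsilon(|\xi|^2+|\dot\xi|^2)$ from the integrand, with $\epsilon>0$ so small that the functional stays coercive. Call the new integrand $\ell(\xi,\dot\xi)$. Its integral is the square of an equivalent Hilbert norm on $\mathbb W$. The minimum subject to $\xi(0)=\xi_0$ is therefore $\xi_0^T\mathcal Q\xi_0$ for some $\mathcal Q\succ0$.

Compare this minimum with a path that follows a straight line for a short time and is optimal afterwards. In the limit we get $\ell(\xi,\dot\xi)+2\xi^T\mathcal Q\dot\xi\ge0$ for all vectors $\xi$ and $\dot\xi$. With $\dot\xi=-\eta$, this says that (14), with $hS$ in place of $S$, is at most $-\epsilon(|\xi|^2+|\eta|^2)$. ∎

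**Lemma 5.** *Let $T$ be achievable. Then $(\hat A,\hat B)$ is stabilizable, and there is $\theta\in(0,1)$ with the following property. If $\xi\in\mathbb W$, $\sigma\in(0,T)$ and $q(\sigma+kT)=0$ for all integers $k\ge0$, then*

$$\|H^Tp\|^2\le\theta\|\zeta\|^2.$$

*Proof.* With $w=0$, the controller makes $x$ square integrable from every initial state. This implies stabilizability.

Let $c$ be the constant of Definition 1. Multiplication by scalar cutoff functions preserves the zeros of $q$ and approximates $\xi$ in $\mathbb W$. We may thus assume that $\xi$ is supported in some $[0,l]$ and that $\|H^Tp\|=1$. Then $\zeta\ne0$ by uniqueness for (7). Put $\vartheta=\|\zeta\|^{-2}$.

Choose a time $s>0$ such that $s+\sigma$ is a sampling instant. Apply the pulse $w(s+t)=\alpha H^Tp(t)$ for $0\le t\le l$. By causality, $z(s)$ does not depend on $\alpha$, so we can choose the sign of $\alpha$ to make $\alpha\,\xi(0)^Tz(s)\ge0$.

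The function $\xi(t)^Tz(s+t)$ is continuous, because $q$ vanishes wherever $u$ jumps. Its derivative is $p^THw-\zeta^Ty$. Therefore, whatever the controller does,

$$\int_0^l\zeta(t)^Ty(s+t)\,dt=\alpha+\xi(0)^Tz(s).$$

By the Cauchy–Schwarz inequality, this pulse of energy $\alpha^2$ produces output energy at least $\vartheta\alpha^2$ on $[s,s+l]$.

Start from $x(0)=0$ and apply such pulses on successive disjoint intervals, with energies $1,\vartheta,\vartheta^2,\dots$ and with $w=0$ in between. The energy of each pulse after the first is covered by the output during the previous one, so (3) holds with $d=1$. Hence $\sum_{j\ge1}\vartheta^j\le c$, which gives $\vartheta\le\theta:=c/(1+c)$. ∎

We next replace the constraint $q(\sigma+kT)=0$ by a penalty on $q$. Put $W=(\mathcal E^T\mathcal E)^{-1}$ and

$$\begin{aligned}M_S(\omega)&=(i\omega I+\mathcal A^T)^*W(i\omega I+\mathcal A^T)+\mathcal JS\mathcal J^T,\\ \Pi_S(\omega)&=S^{1/2}\mathcal J^TM_S(\omega)^{-1}\mathcal JS^{1/2}.\end{aligned}\tag{20}$$

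Let $S\succ0$ and let $(\hat A,\hat B)$ be stabilizable. A null vector of $M_S(\omega)$ has $q=0$, $\hat A^Tp=-i\omega p$ and $\hat B^Tp=0$, so it is zero. Hence $M_S(\omega)$ lies between two positive multiples of $(1+\omega^2)I$. Also $0\preceq\Pi_S\preceq I$, since $M_S\succeq\mathcal JS\mathcal J^T$.

**Lemma 6.** *Let $T$ be achievable and let $S\succ0$ satisfy*

$$\sum_{k\in\mathbb Z}\Pi_S(\omega+2\pi k/T)\succeq49I\qquad\text{for all }\omega\in\mathbb R.\tag{21}$$

*Then $J_{S/2}$ is coercive.*

*Proof.* We first show that samples of $q$ can be interpolated cheaply, by the usual periodization argument for translates. Equip $H^1(\mathbb R;\mathbb R^{n_z})$ with the equivalent squared norm

$$\int_{\mathbb R}(|\zeta|^2+|q|_S^2)\,dt=\frac1{2\pi}\int_{\mathbb R}\hat\xi^*M_S\hat\xi\,d\omega.$$

The sampling map $\mathcal T\xi=(S^{1/2}q(\sigma+kT))_{k\in\mathbb Z}$ is bounded into $\ell_2$. For a finitely supported sequence $(c_k)$, let $\hat c(\omega)=\sum_kc_ke^{-i\omega(\sigma+kT)}$. Folding the integral onto one period and using (21) gives

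$$\|\mathcal T^*c\|^2=\frac1{2\pi}\int_{\mathbb R}\hat c^*\Pi_S\hat c\,d\omega\ge\frac{49}T\sum_k|c_k|^2.$$

So $\mathcal T$ has a right inverse of squared norm at most $T/49$.

Now let $\xi\in\mathbb W$. By averaging, there is $\sigma\in(0,T)$ with $T\sum_{k\ge0}|q(\sigma+kT)|_S^2\le\|q\|_S^2$. Interpolate these samples, with zeros for $k<0$, and restrict the result to $[0,\infty)$. We obtain $b\in\mathbb W$ such that Lemma 5 applies to $\xi-b$, and

$$L_S(b)\le\tfrac1{49}\|q\|_S^2,\qquad \|b\|_{\mathbb W}\le c'\|q\|_S,$$

where $c'$ is independent of $\xi$.

Fix $\gamma>1$ with $\gamma^2\theta<1$, and put $I_\nu(\xi)=L_{\nu S}(\xi)-\gamma^2\|H^Tp\|^2$. Lemma 5 for $\xi-b$ gives $\|H^Tp\|\le\sqrt\theta\|\zeta\|+c''\|q\|_S$, with $c''$ independent of $\xi$. Hence $I_\nu\ge0$ on $\mathbb W$ for all large $\nu$.

Suppose that $I_\nu\ge0$ on $\mathbb W$ for some $\nu\ge1$. Then $\sqrt{I_\nu}$ is a seminorm. By Lemma 5 and the bound on $L_S(b)$,

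$$I_\nu(\xi-b)\ge\nu\|q-\mathcal J^Tb\|_S^2\ge\nu\left(\tfrac67\right)^2\|q\|_S^2,\qquad I_\nu(b)\le\nu L_S(b)\le\nu\left(\tfrac17\right)^2\|q\|_S^2.$$

The triangle inequality gives $I_\nu(\xi)\ge\frac{25}{49}\nu\|q\|_S^2\ge\frac\nu2\|q\|_S^2$. Thus $I_{\nu/2}\ge0$ on $\mathbb W$.

Starting from a large power of two, we reach $I_{1/2}\ge0$. This says that $\gamma^2\|H^Tp\|^2\le L_{S/2}$, and so $J_{S/2}\ge(1-\gamma^{-2})L_{S/2}$. Therefore $J_{S/2}$ controls $\|\zeta\|^2$, $\|q\|^2$ and $\|H^Tp\|^2$. By Assumption 1 and (7), it is coercive. ∎

Condition (21) involves neither $H$ nor $\theta$. This is why no robustness margin is lost in what follows.

### D. Bounding the Conservatism

For general $\mathcal E$, we choose $S$ by a log-determinant normalization, a standard device for reaching an isotropic position. Define

$$\Psi(S)=\frac1{2\pi}\int_{\mathbb R}\log\frac{\det M_S(\omega)}{\det M_0(\omega)}\,d\omega.$$

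The integrand is nonnegative, has only logarithmic singularities, and is $O(\omega^{-2})$ at infinity.

**Lemma 7.** *Let $(\hat A,\hat B)$ be stabilizable and $T>0$. There is $S\succ0$ satisfying (21) with $\Psi(S)\le8mn_z(n_z+49)/T$.*

*Proof.* Put $\Omega=(n_z+49)/T$. Since $M_0(\omega)\preceq c(1+\omega^2)I$ for some $c$, the determinant ratio is at least $1+\|S\|/(c(1+\omega^2))$. By (12), $\Psi(S)\ge\sqrt{1+\|S\|/c}-1$. Hence $\Psi(S)-\Omega\log\det S$ attains its minimum over $S\succ0$.

Differentiate under the integral at a minimizer. Since $\Pi_S(-\omega)=\overline{\Pi_S(\omega)}$, the integral of $\Pi_S$ is real, and we obtain

$$\frac1{2\pi}\int_{\mathbb R}\Pi_S(\omega)\,d\omega=\Omega I.\tag{22}$$

To verify (21), fix a unit vector $v\in\mathbb C^m$. The function $v^*\Pi_Sv$ takes values in $[0,1]$. It is the quotient of a real polynomial of degree at most $2n_z-2$ by the positive polynomial $\det M_S$ of degree $2n_z$. For $t\in(0,1)$, the set $\{v^*\Pi_Sv>t\}$ is thus a union of at most $n_z$ bounded intervals. An interval of length $l$ contains at least $lT/(2\pi)-1$ points of $\omega+(2\pi/T)\mathbb Z$. Integrating over $t$ and using (22) gives

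$$\sum_kv^*\Pi_S(\omega+2\pi k/T)v\ge T\Omega-n_z=49.$$

To bound $\Psi$, we use a conformal map of a strip, as in classical estimates for conjugate functions. Factor

$$\det M_S=\det W\prod_{j=1}^{n_z}|i\omega+\kappa_j|^2,\qquad \det M_0=\det W\prod_{j=1}^{n_z}|i\omega+\kappa_j'|^2,$$

with both families in the closed right half-plane and closed under conjugation. Using principal logarithms, put

$$\varphi(s)=\sum_j\big(\log(s+\kappa_j)-\log(s+\kappa_j')\big).$$

In the right half-plane, $|\operatorname{Im}\varphi|\le\pi n_z$, and $\varphi(s)=\Psi(S)/s+O(|s|^{-2})$ by (12). On the imaginary axis, $\operatorname{Re}\varphi\ge0$ and $e^{-2\operatorname{Re}\varphi}=\det(I-\Pi_S)$.

The function $g=\tanh(\varphi/(4n_z))$ is therefore bounded and analytic in the right half-plane. For $\alpha\ge0$ and $|\alpha'|\le\pi/4$,

$$\operatorname{Re}\tanh(\alpha+i\alpha')=\frac{\sinh2\alpha}{\cosh2\alpha+\cos2\alpha'}\le\tanh2\alpha.$$

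On the axis it follows that

$$\operatorname{Re}g\le\tanh(\operatorname{Re}\varphi)\le1-\det(I-\Pi_S)\le\operatorname{tr}\Pi_S.$$

Now (11) and (22) give $\pi\Psi(S)/(4n_z)\le2\pi m\Omega$, as claimed. ∎

We can now prove the main result.

**Theorem 3.** *There is a universal constant $C$ such that the following holds for every system (2) satisfying Assumption 1, with $f_{\rm per}$ and $f_{\min}$ defined for the energy-bounded errors (3).*

*(a) If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $\hat A$, then*

$$f_{\rm per}\le f_{\min}\le f_{\rm lmi}\le C\Big(mn_z^2f_{\rm per}+\sum_{j=1}^n|\lambda_j|\Big).$$

*(b) Suppose also that $E^TF=0$, as in the GP model. Put $D=(E^TE)^{1/2}$ and $a=\|D\hat AD^{-1}\|+\|DH\|$. Then*

$$f_{\rm per}\le f_{\min}\le f_{\rm lmi}\le C\,(f_{\rm per}+na).$$

*Proof.* Only the last inequality in each line remains to be shown, and we may assume $f_{\rm per}<\infty$. Fix an achievable period $T$.

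In each part we choose an $S$ satisfying (21). By Lemma 6, $J_{S/2}$ is then coercive. Hence $J_S$ is coercive, and

$$\|q\|_S^2\le2J_S(\xi).\tag{23}$$

Let $X$ and $N$ be given by Lemma 2 with $\Sigma=\mathcal JS\mathcal J^T-\mathcal H\mathcal H^T$. Equation (8) implies

$$M_S(\omega)-\mathcal H\mathcal H^T=(i\omega I+N)^*W(i\omega I+N).\tag{24}$$

We will find a number $\Gamma$ such that

$$\|\dot q\|_S^2\le\Gamma^2J_S(\xi)\qquad\text{for all }\xi\in\mathbb W.\tag{25}$$

Lemma 4 then applies for every $h<1/\Gamma$, so $f_{\rm lmi}\le2\Gamma/\pi$. Each claim follows by letting $1/T$ approach $f_{\rm per}$.

*Part (a).* Take $S$ from Lemma 7 and put $\Lambda=\Psi(S)+\sum_j|\lambda_j|$. By (24), $\det W\,|\det(i\omega I+N)|^2\le\det M_S(\omega)$. Thus (12) gives $\operatorname{tr}N\le\Lambda$.

Let $P\succ0$ solve $N^TP+PN=\mathcal JS\mathcal J^T+\epsilon I$. Along $\xi(t)=e^{-Nt}\xi(0)$, we have

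$$|\xi(0)|_P^2=\|q\|_S^2+\epsilon\|\xi\|^2,\qquad 2|\xi(0)|_X^2=2J_S(\xi)=\|q\|_S^2+2J_{S/2}(\xi).$$

By coercivity, $P\preceq2X$ for small $\epsilon>0$. Therefore

$$\operatorname{tr}(X^{-1}\mathcal JS\mathcal J^T)\le2\operatorname{tr}\big(P^{-1}(N^TP+PN)\big)=4\operatorname{tr}N\le4\Lambda.$$

Define $\tilde A=X^{-1/2}\mathcal AX^{1/2}$, $\tilde E=\mathcal EX^{1/2}$, $\tilde H=X^{-1/2}\mathcal H$ and $\tilde C=S^{1/2}\mathcal J^TX^{-1/2}$. Equation (8) becomes

$$\tilde A+\tilde A^T+\tilde E^T\tilde E+\tilde H\tilde H^T=\tilde C^T\tilde C.$$

The right side has trace at most $4\Lambda$, and $|\operatorname{tr}\tilde A|\le\Lambda$. So $\operatorname{tr}(\tilde E^T\tilde E+\tilde H\tilde H^T)\le6\Lambda$, and the Frobenius norm of $\tilde A+\tilde A^T$ is at most $10\Lambda$.

In a complex Schur form of $\tilde A$, the diagonal has norm at most $\Lambda$. The strictly triangular part has Frobenius norm at most that of $\tilde A+\tilde A^T$. Hence $\|\tilde A\|\le11\Lambda$, and $\tilde N=\tilde A^T+\tilde E^T\tilde E$ satisfies $\|\tilde N\|\le17\Lambda$.

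Given $\xi\in\mathbb W$, put $\chi=X^{1/2}\xi$ and extend it by $\chi(t)=e^{\Lambda t}\chi(0)$ for $t<0$. Let $g=\dot\chi+\tilde N\chi$. For $t>0$, this equals $-\tilde E^T(\zeta-\mathcal EX\xi)$. By (9) and (23),

$$\int_{\mathbb R}|g|^2\le162\Lambda|\chi(0)|^2+6\Lambda\|\zeta-\mathcal EX\xi\|^2\le162\Lambda J_S(\xi),$$

$$\int_{\mathbb R}|\tilde C\chi|^2\le2|\chi(0)|^2+\|q\|_S^2\le4J_S(\xi).$$

For $|\omega|\ge34\Lambda$, we have $|\omega\hat\chi|\le2|\hat g|$. Splitting the Fourier integral of $|\tilde C\dot\chi|^2$ at this frequency gives

$$\|\dot q\|_S^2\le(34\Lambda)^2\int_{\mathbb R}|\tilde C\chi|^2+16\Lambda\int_{\mathbb R}|g|^2\le(85\Lambda)^2J_S(\xi).$$

So (25) holds with $\Gamma=85\Lambda$. The bound on $\Psi(S)$ in Lemma 7 proves (a).

*Part (b).* Use the coordinates $Dx$ and $(F^TF)^{1/2}u$, which leave all three frequencies unchanged. Write $A$, $B$, $H$ for the transformed matrices. Then $\mathcal E=I$ and $a=\|A\|+\|H\|>0$. Choose

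$$\Omega=\frac{98\pi}T+a,\qquad S=\Omega^2\Big(I+\frac{B^TB}{4\Omega^2}\Big)^{-1},\qquad \tilde B=BS^{1/2}.$$

Thus $\|S\|\le\Omega^2$ and $\|\tilde B\|\le2\Omega^2$. For $|\omega|\le\Omega$, the Schur complement formula gives

$$q^*(\mathcal J^TM_S^{-1}\mathcal J)^{-1}q=\min_p\xi^*M_S\xi\le\min_p\big(4\Omega^2|p|^2+|i\omega q+B^Tp|^2\big)+|q|_S^2\le2|q|_S^2,$$

because the last minimum equals $\omega^2\Omega^{-2}|q|_S^2$. Hence $\Pi_S\succeq I/2$ on $[-\Omega,\Omega]$. This interval contains at least 98 points of any progression of step $2\pi/T$, so (21) holds.

Write $\zeta=(\zeta_x,\zeta_u)$ and $\phi=S^{1/2}q$. Equation (7) reads

$$\dot p=-A^Tp-\zeta_x,\qquad \dot\phi=-\tilde B^Tp-S^{1/2}\zeta_u.\tag{26}$$

Every $\xi\in\mathbb W$ is the sum of $e^{-Nt}\xi(0)$ and a function vanishing at zero. By (9), the values of $J_S$ on the two summands add up to $J_S(\xi)$. We treat the two cases separately.

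*Case 1: $\xi(0)=0$.* Extend $\xi$ by zero. Then $J_S(\xi)=\frac1{2\pi}\int j(\omega)\,d\omega$, where $j=|\hat\zeta|^2+|\hat\phi|^2-|H^T\hat p|^2$. By (24), $j\ge0$.

For $|\omega|\ge2\Omega$, (26) gives $|\hat\zeta_x|\ge\max\{\Omega,2\|H\|\}|\hat p|$. It follows that $j\ge\frac34|\hat\zeta|^2$ and $|\omega\hat\phi|^2\le5\Omega^2|\hat\zeta|^2$ at these frequencies. For $|\omega|\le2\Omega$, we use (23). Together,

$$\|\dot\phi\|^2\le\left(\tfrac{20}3+8\right)\Omega^2J_S(\xi)\le16\Omega^2J_S(\xi).\tag{27}$$

*Case 2: $\xi(t)=e^{-Nt}\xi(0)$.* All signals and their derivatives decay exponentially. Here $\zeta=X\xi$, and (8) gives

$$\dot\zeta_x=A\zeta_x+B\zeta_u+HH^Tp,\qquad \dot\zeta_u=-S^{1/2}\phi.$$

With $v=(a\dot p,\dot\zeta_x)$ and $g=(0,\tilde B\phi)$, we obtain

$$\ddot\phi=S\phi-\tilde B^T\dot p,\qquad \dot v=Gv-g,\qquad G=\begin{bmatrix}-A^T&-aI\\HH^T/a&A\end{bmatrix},\tag{28}$$

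where $\|G\|\le2a$. We remove the modes of $G$ with a filter. Let $\gamma_1,\dots,\gamma_{2n}$ be the eigenvalues of $G$, and define the Blaschke product

$$\Theta(s)=\prod_{j=1}^{2n}\frac{s-\gamma_j}{s-6a+\bar\gamma_j}.$$

Each factor has modulus at most one for $\operatorname{Re}s\le3a$. At $s=i\omega$, it differs from one by at most $10a/(|i\omega-6a|-2a)\le15a/|\omega|$.

The matrix $\Theta(s)(sI-G)^{-1}$ is analytic for $\operatorname{Re}s\le3a$, since the numerator of $\Theta$ is $\det(sI-G)$. It vanishes at infinity and has norm at most $1/a$ on $\operatorname{Re}s=3a$. Telescoping the product and applying the maximum principle, we get for all real $\omega$

$$|\Theta(i\omega)|\le1,\qquad|\omega(1-\Theta(i\omega))|\le30na,\qquad\|\Theta(i\omega)(i\omega I-G)^{-1}\|\le1/a.\tag{29}$$

A proper rational function with poles in the open right half-plane defines an anticausal filter, whose output depends only on present and future inputs. Such a filter acts on $L_2[0,\infty)$ and commutes with differentiation. Its norm is at most the supremum of its frequency response.

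We write $\Theta$ also for the filter. By (28) and (29), $\|\Theta v\|\le\|g\|/a$. In the identity $\ddot v=G^2v-Gg-\dot g$, the first block of $\ddot v$ is $ap^{(3)}$ and the first block of $\dot g$ is zero. Hence

$$\|\Theta p^{(3)}\|\le4a\|\Theta v\|+2\|g\|\le6\|g\|\le12\Omega^2\|\phi\|.$$

Put $r=\Theta\phi$, so that $\|r\|\le\|\phi\|$. Differentiating the first equation of (28) twice and filtering gives

$$\|r^{(4)}\|\le\Omega^2\|\ddot r\|+24\Omega^4\|\phi\|.$$

Applying (10) to $r$, $\dot r$ and $\ddot r$ gives $\|\ddot r\|^2\le16\|r\|\,\|r^{(4)}\|$. These inequalities imply $\|\ddot r\|\le32\Omega^2\|\phi\|$, and then (10) gives $\|\dot r\|\le8\Omega\|\phi\|$. By (29), $\|\dot\phi-\dot r\|\le30na\|\phi\|$. Using (23), we conclude that

$$\|\dot\phi\|\le(8\Omega+30na)\sqrt{2J_S(\xi)}.\tag{30}$$

Combining (27) and (30) proves (25) with $\Gamma=16\Omega+43na$. Since $\Omega=98\pi/T+a$, this proves (b). ∎

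## V. Evaluation

We evaluate the results analytically on two families of models of the GP form.

The first family shows that $f_{\rm td}/f_{\rm lmi}$ is unbounded. Let $n=m=1$, $\hat A=0$, $\hat B=1$ and $\bar C=[1\ \ \sqrt{1-\delta}]/\sqrt2$, where $0<\delta<1$. Then $\mathcal U$ is the ellipse $A^2+(B-1)^2/(1-\delta)\le1$. For small $\delta$, this set barely determines the sign of the input gain. We claim that

$$f_{\rm td}\ge\frac1{2\delta},\qquad f_{\rm lmi}\le\frac4{\sqrt\delta}.\tag{31}$$

For $K=-k$, the rate $\mu=Bk-A$ ranges over the interval with endpoints $\mu_\pm=k\pm\sqrt{1+(1-\delta)k^2}$.

Suppose that the conditions of [1] hold. Take $r=p=1$, $B'=1$ and $\mu=\mu_-$ in (18). This gives $T_sk^2R<2Q_1\mu_-$. In particular $\mu_->0$, so $k>0$, $k^2\delta>1$ and $\mu_-\le k\delta$. Next take $r=-1$, $p=1$ and the nominal plant, which gives $Q_1k<2R/T_s$. Multiplying the two inequalities yields $T_s^2<4\mu_-/k^3<4\delta^2$. This proves the first claim.

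For the second claim, take $k=2/\sqrt\delta$, $Q=1$, $S_0=k^2$ and $h=1/(3k)$. On $\mathcal U$ we have $\mu^2+3\le2k\mu$ and $(kB)^2=(\mu+A)^2\le2\mu^2+2$. The maximum over $q$ of the left side of (17) is therefore

$$\big(-2\mu+h\mu^2+hk^2B^2\big)p^2\le\big(-2\mu+h(3\mu^2+2)\big)p^2\le-7hp^2.$$

Lemma 3 certifies $T_s=\pi\sqrt\delta/12$, which proves (31). In this family $a=1$ and $f_{\rm per}\le4/\sqrt\delta$. Hence neither bound of Theorem 3 can hold with $f_{\rm td}$ in place of $f_{\rm lmi}$, whatever the constant.

The second family concerns the additive terms in Theorem 3. Suppose that (13) holds, and put $\mathcal Q'=\mathcal Q+\mathcal JS\mathcal J^T$. Setting $\psi=1$ and $\zeta=0$ in (15) gives

$$\mathcal A\mathcal Q'+\mathcal Q'\mathcal A^T\preceq\frac2h\mathcal JS\mathcal J^T.$$

Taking the trace against $\mathcal Q'^{-1}$ gives $\operatorname{tr}\hat A\le m/h$. Thus $f_{\rm lmi}\ge2\operatorname{tr}\hat A/(\pi m)$ for every model.

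Now let $m=1$ and let $\hat A$ be diagonal with distinct entries in $[1,2]$. Let all entries of $\hat B$ equal one, and all entries of $\bar C$ equal $\delta$. For every period, the discretized nominal pair is controllable. A nominally stabilizing gain then exists, and by the small-gain theorem it is robustly stabilizing for small $\delta$. Hence $f_{\rm per}\to0$ as $\delta\to0$.

At the same time, $f_{\rm lmi}\ge2n/\pi$, while $\sum_j|\lambda_j|\le2n$ and $a\le3$ for small $\delta$. On this family, both additive terms in Theorem 3 are attained up to a constant factor.

## VI. Discussion

Theorem 3 separates the effect of the uncertainty from that of the design method. If the computed frequency exceeds $2Cna$, then every zero-order-hold controller that is robust to (3) needs a frequency of at least $f_{\rm lmi}/(2C)$. In that regime, nonlinearity, memory, periodic sampling and richer Lyapunov functions can together save only a constant factor. This holds arbitrarily close to the largest tolerable uncertainty. When $\hat A$ is nilpotent, part (a) has no additive term and gives a purely multiplicative guarantee at every uncertainty level.

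The converse has three limitations. First, it concerns the errors (3). If the error is known to be a constant matrix in the GP box, a controller that identifies it or exploits the box structure may need a lower frequency. The stability guarantees of Theorems 1 and 2 cover that case, but Theorem 3 makes no optimality claim for it.

Second, the constants produced by the proof are in the thousands or more. The theorem describes how the required frequency scales and does not give an accurate numerical lower bound.

Third, the additive terms are shown to be necessary only for the comparison of $f_{\rm lmi}$ with $f_{\rm per}$. When they dominate, conditions with richer clock dependence, such as those in [7], may certify lower frequencies than (13). We also do not know whether the factor $mn_z^2$ in part (a) is optimal.

## VII. Conclusion

We replaced the robust sampled-data conditions of [1] by a smaller LMI that certifies a sampling interval at least $\pi/2$ times as long, with no upper limit on the ratio. For the GP model with energy-bounded errors, the resulting frequency is within a universal factor of what any zero-order-hold controller needs, up to an additive open-loop term. We leave open whether a similar converse holds for constant parametric uncertainty.
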